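\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs,enumitem,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\x}{\bm{x}}
\newcommand{\xh}{\hat{\bm{x}}}
\newcommand{\z}{\bm{z}}
\newcommand{\q}{\bm{q}}
\newcommand{\ab}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\ub}{\bm{u}}
\newcommand{\vb}{\bm{v}}
\newcommand{\rb}{\bm{r}}
\newcommand{\bt}{\bm{\beta}}
\newcommand{\B}{\bm{B}}
\newcommand{\Pb}{\bm{P}}
\newcommand{\Id}{\bm{I}}
\newcommand{\wpgd}{\texttt{WPGD}}

\title{Gating is Hedging: The Limits of Data-Dependent\\ Weighting in Gated Linear Attention}
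\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On regression prompts, a layer of Gated Linear Attention (GLA) can take a gradient step whose sample weights depend on the data. Li et al.\ (2025) found the best \emph{fixed} weights for multitask prompts and identified the resulting risk with the optimum of vector gating. We show that data-dependent weights do better, and we determine by how much. Read from the end of the prompt, the layer is a sequential hedging strategy. This gives a lower bound for all gates, preconditioners and widths. For noiseless labels we match the bound, including its constant. The optimal excess risk with $n$ examples per task has order $n^{-1-j/2}$, where $j$ is the position of the first relevant task, while fixed weights give $n^{-1}$. We then study the width that this gain requires in high dimension $d$. With a well-conditioned preconditioner and $o(d^2)$ channels, no gating function improves on fixed weights to leading order. With between $Cd^{2k+1}$ and $o(d^{2k+2})$ channels, the optimal excess risk on long prompts is an explicit fraction of the fixed-weight one. For a single task these fractions are $2/3,\ 8/15,\ 16/35,\dots$
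\end{abstract}

\section{Introduction}

Linear attention \citep{kath} replaces the growing cache of a Transformer by a state of fixed size. Several of its strongest variants, including Mamba \citep{mamba} and the GLA Transformer \citep{yang}, let each token decide how much of that state to keep. For tokens $\z_i$ with query, key and value embeddings $\q_i,\bm k_i,\vb_i$, they compute
\begin{equation}\tag{GLA}\label{eq:gla}
\bm S_i=G(\z_i)\odot\bm S_{i-1}+\vb_i\bm k_i^\top,\qquad \bm o_i=\bm S_i\q_i ,
\end{equation}
where $G$ is the gating function and $\odot$ is the entrywise product.

\citet{li2025} explained the role of $G$ through in-context learning (ICL). Take a prompt with examples $(\x_i,y_i)_{i\le N}$ and a query $\x$. Under a standard construction of the embeddings, they showed that a layer with scalar or vector gating outputs
\begin{equation}\label{eq:wpgd}
f=\sum_{i=1}^N\omega_i\,\x^\top\Pb\x_i\,y_i .
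\end{equation}
This is one step of Weighted Preconditioned Gradient Descent (WPGD), with weights $\omega_i$ built from products of gates. They introduced a multitask prompt model, computed the least risk $\mathcal L^\star_\wpgd$ over deterministic weights, and showed that vector gating attains it. They also state that $\mathcal L^\star_\wpgd$ is the optimal risk of the layer (their Theorem~6). That step treats the weights as deterministic, although the gates can read the data. So the following question remains:
\begin{center}
\emph{How far below the best fixed weighting can data-dependent gates go,\\ and how wide must the layer be to get there?}
\end{center}

\noindent\textbf{Contributions:} The weight $\omega_i$ depends only on the query and on the examples \emph{after} position $i$. If we read the prompt backwards, $\omega_i$ is a stake chosen before the payoff $\x^\top\Pb\x_iy_i$ is revealed, and the goal is to bring the total payoff close to a target. This is the mean-variance hedging problem of mathematical finance. We use it to obtain three results.
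\begin{enumerate}[label=$\diamond$]
\item \textbf{The optimal risk over all gates (\S\ref{sec:any}):} Sigmoid gates already beat $\mathcal L^\star_\wpgd$ in every dimension. We prove a non-asymptotic lower bound for all gates and widths. For noiseless labels we match it at the price of $d$ examples per task. The excess risk improves from order $n^{-1}$ to order $n^{-3/2}$. It improves further only if the prompt \emph{begins with irrelevant tasks}, each of which adds $1/2$ to the exponent.
\item \textbf{A lower bound at polynomial width (\S\ref{sec:lower}):} For every $k$ we bound the risk of layers with $o(d^{2k+2})$ channels. The bound needs no smoothness of the gates and no norm constraint on the readout. For $k=0$ it equals the fixed-weight risk. The formula of \citet{li2025} is therefore asymptotically correct at subquadratic width, even for arbitrary gates.
\item \textbf{A matching construction (\S\ref{sec:upper}):} With $O(d^{2k+1})$ channels we attain this bound on long prompts, with the same leading constant.
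\end{enumerate}

\section{Problem setup}\label{sec:setup}

\emph{Notations.} We write $[N]=\{1,\dots,N\}$. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. We write $a\sim b$ if $a/b\to1$. Binomial coefficients may have a real upper argument.

\paragraph*{Multitask prompts.} We use the model of \citet[\S5]{li2025} with isotropic features and independent context tasks of equal length. This is the setting of their experiments.

\begin{definition}[Multitask Prompt]\label{def:data}
Let $d\ge2$, $\sigma\ge 0$, and $\rb\in\R^K$ with $0<\|\rb\|\le1$. Put $N=Kn$ and split $[N]$ into consecutive blocks $I_1,\dots,I_K$ of size $n$. The vectors $\bt_0,\dots,\bt_K,\x_1,\dots,\x_N,\x$ are $\Nc(0,\Id_d)$, the noises $\varepsilon_i,\varepsilon$ are $\Nc(0,\sigma^2)$, and all are independent. The labels are
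\[
y_i=\x_i^\top\bt_l+\varepsilon_i\quad(i\in I_l),\qquad
y=\x^\top\Big(\sum_{l=1}^Kr_l\bt_l+\sqrt{1-\|\rb\|^2}\,\bt_0\Big)+\varepsilon .
\]
The tokens are $\z_i=(\x_i,y_i)$ for $i\le N$ and $\z_{N+1}=(\x,0)$.
\end{definition}

Thus $r_l$ is the correlation between task $l$ and the query task. We call task $l$ \emph{relevant} if $r_l\ne0$. We measure a predictor $f$ by its excess risk over a predictor that knows the context tasks:
\[
\Ec(f):=\E(y-f)^2-d(1-\|\rb\|^2)-\sigma^2=\E\Big(f-\sum_{l=1}^Kr_l\,\x^\top\bt_l\Big)^2 .
\]
By \citet[Corollary~2]{li2025}, the best deterministic choice in \eqref{eq:wpgd} is $\Pb=\Id$ with weight $\omega_l^\star=r_l/(n+d+1+\sigma^2)$ on block $l$. Its excess risk is
\begin{equation}\label{eq:fixed}
\Ec^\star_\wpgd=d\|\rb\|^2\,\frac{d+1+\sigma^2}{n+d+1+\sigma^2}.
\end{equation}

\paragraph*{Vector gating.} In the construction of \citet[Theorem~6]{li2025}, keys and queries are linear in the features, and the value of token $i$ is $y_i$ times a fixed vector. Each row of the state, which we call a \emph{channel}, has its own gate. A linear head combines the channels. Unrolling \eqref{eq:gla} gives the following class.

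\begin{definition}[GLA Predictor of Width $m$]\label{def:model}
This is a predictor \eqref{eq:wpgd} with $\Pb\in\R^{d\times d}$ and
\begin{equation}\label{eq:weights}
\omega_i=\sum_{c=1}^m h_c\prod_{j=i+1}^{N+1}g_{c,j}(\z_j),
\end{equation}
where $h_c\in\R$ and the gates $g_{c,j}:\R^{d+1}\to[0,1]$ are measurable. The gates are \emph{shared} if $g_{c,j}$ does not depend on $j$.
\end{definition}

Scalar gating is the case $m=1$. The dependence on $j$ accounts for contextual features and positional encodings. A delimiter contributes a constant gate, which can be absorbed into the gate of the next token. Our lower bounds therefore cover prompts with or without these devices.

\section{Can data-dependent gates beat fixed weights?}\label{sec:any}

\subsection{A strict improvement with standard gates}

\citet[Theorem~6]{li2025} use gates $\phi(\bm W_g\z)$, where $\phi:\R\to[0,1]$ is continuous with $\phi(-\infty)=0$ and $\phi(\infty)=1$. A delimiter follows each block, and tokens are extended by contextual features. The examples and, as we take it, the query carry one common feature vector. Each delimiter has its own, and these $K+1$ vectors are linearly independent.

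\begin{proposition}\label{prop:strict}
In that model, for any such $\phi$, any $n\ge2$ and any $\rb$ with $r_K\neq0$, there are parameters with excess risk strictly below $\Ec^\star_\wpgd$.
\end{proposition}

The proof is in Appendix~\ref{app:strict}. The equality in their Theorem~6 holds when the gates read only the contextual features. Proposition~\ref{prop:strict} shows that it fails when all of $\bm W_g$ is trainable.

\subsection{The optimal risk over all gates}

Let $\Ec_\infty^\star$ be the infimum of $\Ec$ over GLA predictors of all widths. For $\bb\sim\Nc(0,\Id_d)$, define
\begin{equation}\label{eq:F}
\psi=\frac{\|\bb\|^2+\sigma^2+b_1^2}{\|\bb\|^2+\sigma^2+2b_1^2},\quad
A_n=\E[b_1^2\psi^n],\quad C_n=\E[\psi^n],\quad
F(n)=d\,A_n\sum_{l=1}^Kr_l^2\,C_n^{\,l-1}.
\end{equation}

\begin{theorem}[Unlimited Width]\label{thm:any}
Consider the prompts of Definition~\ref{def:data}.
\begin{enumerate}[label=\textnormal{\textbf{T\arabic*.}},wide,labelindent=0pt,itemsep=0pt]
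\item Every GLA predictor satisfies $\Ec(f)\ge F(n)$.
\item If $\sigma=0$ and $n>d$, then $F(n)\le\Ec^\star_\infty\le F(n-d)$.
\item If $\sigma=0$ and $d,K$ are fixed, then shared gates achieve $\Ec(f)=O(n^{-3/2})$.
\end{enumerate}
The upper bounds use $\Pb=\Id$.
\end{theorem}

\noindent\textit{Proof sketch.} Condition on the query and the tasks, and add the terms of \eqref{eq:wpgd} from last to first. If the current error is $D$ and the next payoff is $\xi$, then
\[
\min_w\E(D-w\xi)^2=D^2\big(1-(\E\xi)^2/\E\xi^2\big).
\]
The last factor is distributed as $\psi$. The error due to task $l$ can be reduced only in blocks $l,l-1,\dots,1$, which gives $F(n)$. Conversely, the last $d$ examples of a noiseless block determine its task. The remaining examples can then be given the optimal stakes. See Appendix~\ref{app:any}. \hfill$\square$

\begin{corollary}[Optimal Rate]\label{cor:rate}
Let $\sigma=0$ and let $j=\min\{l:r_l\ne0\}$. For fixed $d$ and $n\to\infty$,
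\[
\Ec^\star_\infty\sim\frac{d^2r_j^2}{2}\left(\frac{\Gamma(d/2)}{\Gamma((d-1)/2)}\right)^{j}n^{-1-j/2},
\qquad\text{whereas}\qquad \Ec^\star_\wpgd\sim\frac{d(d+1)\|\rb\|^2}{n}.
\]
For any fixed $\sigma$, if $d\to\infty$ and $n/d\to\alpha$, then $F(n)/d\to\sum_lr_l^2(1+2\alpha)^{-1-l/2}$.
\end{corollary}

\noindent\textbf{Remark 1.} For $\sigma=0$ and $n\ge d$, least squares has zero excess risk, so the lower bound is due to the architecture. It comes from queries that are nearly orthogonal to the task. For these the payoffs have almost zero mean, and no choice of stakes can steer their sum.

\smallskip
\noindent\textbf{Remark 2.} Optimal fixed weights ignore irrelevant tasks, and their risk does not depend on the order of the blocks. Data-dependent weights use an irrelevant block at the start of the prompt to cancel errors made in later blocks. For example, $\rb=(1,0)$ and $\rb=(0,1)$ have the same $\Ec^\star_\wpgd$, but their optimal rates are $n^{-3/2}$ and $n^{-2}$.

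\section{Optimal risk at polynomial width}\label{sec:poly}

Theorem~\ref{thm:any} places no limit on the number of channels. We now count them. Throughout this section $K,\rb,\sigma$ and an integer $k\ge 0$ are fixed, $d\to\infty$, and $n/d\to\alpha\in(0,\infty)$. By \eqref{eq:fixed}, $\Ec^\star_\wpgd/d\to\|\rb\|^2/(1+\alpha)$.

\begin{assumption}\label{ass:P}
$\Pb\ne0$ and $\|\Pb\|_F^2\ge c_0\,d\,\|\Pb\|^2$ for a fixed $c_0\in(0,1]$.
\end{assumption}

This holds for the identity and, with a suitable $c_0$, for all preconditioners of bounded condition number. Let $\Ec^\star_m$ be the infimum of $\Ec$ over GLA predictors of width $m$ that satisfy Assumption~\ref{ass:P}. Define
\[
\Lambda_l=\binom{k+l/2}{k},\qquad \Lambda_l'=\binom{k+1+l/2}{k},\qquad l\in[K].
\]

\subsection{A lower bound for arbitrary gates}\label{sec:lower}

\begin{theorem}[Width Lower Bound]\label{thm:lower}
If $m=o(d^{2k+2})$, then
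\[
\liminf_{d\to\infty}\frac{\Ec^\star_m}{d}\ \ge\ \sum_{l=1}^K\frac{r_l^2}{\alpha\Lambda_l+\Lambda_l'} .
\]
\end{theorem}

\noindent\textit{Proof sketch.} To hedge, the weights must respond to the inner products between the query and the tasks. They see the query through only $m$ functions, which is too few to represent Hermite polynomials of degree $2k+2$ in random directions. We build test variables that correlate with the target, and that correlate with the prediction only through such polynomials. The main difficulty is that a good predictor may have huge weights that cancel each other. We use the maximum modulus principle to show that the averages of the weights that we need are nevertheless bounded in terms of the risk. See Appendix~\ref{app:lower}. \hfill$\square$

\medskip
For $k=0$ we have $\Lambda_l=\Lambda_l'=1$. Also, $K$ channels realize any weights that are constant on blocks, since one channel gives the indicator of $I_l\cup\dots\cup I_K$. This proves the following.

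\begin{corollary}[Fixed Weights Are Optimal at Subquadratic Width]\label{cor:narrow}
If $K\le m=o(d^2)$, then $\Ec^\star_m\sim\Ec^\star_\wpgd$ for every $\alpha$.
\end{corollary}

The layer of \citet{li2025} has one channel per token coordinate, so its width is $O(d)$ when the contextual features have dimension $O(d)$. Corollary~\ref{cor:narrow} gives the missing direction of their Theorem~6 in our setting, to leading order and under Assumption~\ref{ass:P}.

\subsection{A matching construction}\label{sec:upper}

\begin{theorem}[Width Upper Bound]\label{thm:upper}
For $k\ge1$ there is a constant $C=C(k,K)$ such that, if $m\ge Cd^{2k+1}$ and $\alpha\ge C$, then
\[
\limsup_{d\to\infty}\frac{\Ec^\star_m}{d}\ \le\ \frac1\alpha\sum_{l=1}^K\frac{r_l^2}{\Lambda_l}+C\alpha^{-5/4}.
\]
\end{theorem}

The case $K=k=1$ shows the idea. Let $t=\x^\top\bt_1/\|\x\|$, which is standard normal, and let $\Delta$ be the error of a plain gradient step. The gates can estimate $\Delta$. Any correction, however, is multiplied by payoffs whose mean is proportional to $t$. Stakes proportional to $t\Delta$ turn the error into $(1-ct^2)\Delta$, and $\min_c\E(1-ct^2)^2=2/3$. The general proof is in Appendix~\ref{app:upper}. Together, Theorems~\ref{thm:lower} and~\ref{thm:upper} identify the gain on long prompts.

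\begin{corollary}[Benefit of Width]\label{cor:stairs}
If $k\ge1$ and $Cd^{2k+1}\le m=o(d^{2k+2})$, then the lower and upper limits of $\Ec^\star_m/\Ec^\star_\wpgd$ as $d\to\infty$ both tend to $\|\rb\|^{-2}\sum_lr_l^2/\Lambda_l$ as $\alpha\to\infty$.
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Width & $o(d^2)$ & $Cd^3$ to $o(d^4)$ & $Cd^5$ to $o(d^6)$ & $Cd^7$ to $o(d^8)$ & unlimited ($\sigma=0$)\\
\midrule
$\rb=(1,0)$ & $1$ & $2/3$ & $8/15$ & $16/35$ & $(8\alpha)^{-1/2}$\\
$\rb=(0,1)$ & $1$ & $1/2$ & $1/3$ & $1/4$ & $(4\alpha)^{-1}$\\
\bottomrule
\end{tabular}
\caption{Optimal excess risk divided by $\Ec^\star_\wpgd$, to leading order as $d\to\infty$ and then $\alpha\to\infty$.}
\end{table}

\noindent\textbf{Remark 3.} We have $\Lambda_1=O(k^{1/2})$ and $\Lambda_1'=O(k^{3/2})$. So if $r_1\neq0$, Theorem~\ref{thm:lower} shows that width $d^{\gamma}$ can reach the rate $\alpha^{-3/2}$ only when $\gamma$ is at least a constant multiple of $\alpha$.

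\section{Related work}

\paragraph*{Theory of in-context learning.} \citet{vonoswald} constructed linear attention layers that take a gradient step. \citet{ahn}, \citet{mahankali} and \citet{zhang} showed that such a step is optimal for one layer, and \citet{li2024} obtained sample weights from the H3 architecture. The closest work is \citet{li2025}, whose data model, weight construction and benchmark we use. \citet{qin} analyze GLA on drifting tasks with a constant forgetting factor. \citet{arda} prove a regret lower bound for weights that depend only on the lag, and lower bounds for gated models on content-addressing tasks. None of these works optimizes over data-dependent sample weights.

\paragraph*{The power of data-dependent gates.} Gates are known to help Mamba with nonlinear targets \citep{oh}. In the other direction, \citet{song} shows that gates reading the current token do not improve the state-complexity exponent on a linear forecasting benchmark. Our target is linear too, but the gates do change the optimal rate. Our constructions extract sums over tokens from products of gates, an idea close to the signature expansions of \citet{cirone}.

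\paragraph*{Hedging and polynomial approximation.} The one-step inequality behind Theorem~\ref{thm:any}, and the feedback rule that attains it, are classical in variance-optimal hedging \citep{schweizer}. What is new is that a GLA layer poses this problem in reverse time, and the rates that follow. The number $1/\Lambda_l$ is the Christoffel function of the $l$-dimensional Gaussian measure at the origin \citep{dunkl}. Thresholds at integer powers of $d$ are familiar from random feature models \citep{ghorbani}, and Lemma~\ref{lem:dim} is a dimension count in the tradition of \citet{barron}.

\section{Discussion}

Within the construction of \citet{li2025}, fixed weights are asymptotically optimal at subquadratic width. On long prompts, polynomial width gains a constant factor and unlimited width gains a power of the prompt length. These results concern what the layer can represent, and we make no claim about training. Apart from Proposition~\ref{prop:strict}, our constructions use general gating functions. Those for \textbf{T2} and Theorem~\ref{thm:upper} also use the positions of the tokens.

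We leave the following questions open.
\begin{enumerate}
\item For widths between $d^{2k}$ and $d^{2k+1}$, our bounds only place the risk between two consecutive values of Corollary~\ref{cor:stairs}. Where does the transition occur?
\item What are the analogous laws for anisotropic features, for correlated context tasks, and without Assumption~\ref{ass:P}?
\item Our lower bounds use that each example has one scalar weight, chosen without seeing that example. They do not cover input gates, gates that vary across key coordinates, other value embeddings, or several layers. How much does each of these add?
\end{enumerate}

\appendix

\section{Preliminaries}

\subsection{Conditioning on the query}\label{app:cond}

Fix $\x\ne0$. Let $\xh=\x/\|\x\|$ and $\q=\Pb^\top\x/\|\Pb^\top\x\|$, with $\q$ an arbitrary unit vector if $\Pb^\top\x=0$. Put $\B=(\bt_1,\dots,\bt_K)$ and
\begin{gather*}
t_l=\q^\top\bt_l,\qquad \nu_l^2=\|\bt_l\|^2+\sigma^2,\qquad \xi_i=\q^\top\x_i\,y_i,\qquad w_i=\omega_i\|\Pb^\top\x\|/\|\x\|,\\
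Y_l=\sum_{i\in I_l}w_i\xi_i,\qquad D_l=\sum_{b=l}^K\big(r_b\,\xh^\top\bt_b-Y_b\big),\qquad D_{K+1}=0.
\end{gather*}
Then
\begin{equation}\label{eq:R}
\Ec(f)=\E\big[\|\x\|^2R(\x)\big],\qquad\text{where}\quad R(\x)=\E[D_1^2\mid\x].
\end{equation}
Whenever $\x$ is fixed, expectations and $L^p$ norms are conditional on it.

Given $\B$, the examples are independent. By the Gaussian fourth-moment formula, for $i\in I_l$ the vector $\x_iy_i$ has conditional mean $\bt_l$ and conditional covariance $\nu_l^2\Id+\bt_l\bt_l^\top$. Hence
\begin{equation}\label{eq:mom}
\E[\xi_i\mid\B]=t_l,\qquad \operatorname{Var}(\xi_i\mid\B)=\nu_l^2+t_l^2 .
\end{equation}

\subsection{Weights that gates can realize}

Call weights \emph{admissible} if each $\omega_i$ is a measurable function of $(\x,\z_{i+1},\dots,\z_N)$ and $\omega_i\,\x^\top\x_iy_i\in L^2$.

\begin{lemma}\label{lem:real}
Let $\Pb=\Id$.
\begin{enumerate}[label=\textnormal{(\alph*)},itemsep=0pt]
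\item Let $1\le a\le b\le N$, and let $g_{b+1},\dots,g_{N+1}$ be bounded, measurable and nonnegative. Two channels realize the weights $\omega_i=\mathbf 1\{a\le i\le b\}\prod_{j=b+1}^{N+1}g_j(\z_j)$.
\item A predictor \eqref{eq:wpgd} with admissible weights is an $L^2$ limit of GLA predictors.
\item If each $\omega_i$ is also symmetric in $\z_{i+1},\dots,\z_N$, then the gates in \textnormal{(b)} can be shared.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) After rescaling we may assume $g_j\le1$. The first channel has gate $0$ at position $a$, gate $1$ at positions $a+1,\dots,b$, and gate $g_j$ at each $j>b$. The second is the same, except that its gate at $b+1$ is $0$. The two channels give equal weights to each $i>b$. The second gives weight $0$ to each $i\le b$, and the first to each $i<a$. Their difference is the required weighting.

(b) Let $\mu_i$ be the finite measure $\mu_i(S)=\E[(\x^\top\x_iy_i)^2\,\mathbf 1\{(\x,\z_{i+1},\dots,\z_N)\in S\}]$. Then $\omega_i\in L^2(\mu_i)$. Indicators of measurable rectangles span a dense subspace of $L^2(\mu_i)$. Each of them is realized at position $i$ alone by (a), with $a=b=i$. Sum over $i$.

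(c) The labels $y_i$ are almost surely nonzero, so a shared gate can be specified separately on the query and on the examples. Average $\mu_i$ over the permutations of the $s=N-i$ examples. This preserves the norm of every symmetric function and makes symmetrization a contraction. So $\omega_i$ is a limit of linear combinations of symmetrized rectangle indicators. We have the polarization identity
\[
\sum_{\pi}\prod_{j=1}^sf_{\pi(j)}(\z_{i+j})=\sum_{S\subseteq[s]}(-1)^{s-|S|}\prod_{j=1}^s\sum_{a\in S}f_a(\z_{i+j}),
\]
where $\pi$ runs over the permutations of $[s]$. It expresses those indicators as combinations of functions $\mathbf 1_A(\x)\prod_{j=i+1}^Ng(\z_j)$ with $0\le g\le1$. Each such function is the weight of position $i$ in a shared channel. Replacing $g$ by $\tau g$ multiplies the weight of each position $i'$ by $\tau^{N-i'}$. A Vandermonde combination over $N$ distinct values $\tau\in(0,1]$ therefore removes all positions other than $i$.
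\end{proof}

\section{Data-dependent gates of unlimited width}

\subsection{Proof of Proposition~\ref{prop:strict}}\label{app:strict}

\begin{proof}
The model has one channel per token coordinate, so it has at least $K+1$ channels. By linear independence of the contextual features, each channel has one free bias for the examples and the query, and one free bias for each delimiter. Send these biases to $\pm\infty$ in $K$ channels. By dominated convergence we obtain, as an $L^2$ limit, the optimal fixed-weight predictor $f^\star$. Let $T=\sum_lr_l\x^\top\bt_l-f^\star$ be its error.

Let $Z\sim\Nc(0,1)$ and $\bar g(b)=\E\phi(Z+b)$. This function is smooth, bounded and nonconstant, so we can fix $b$ with $\bar g''(b)\ne0$. Let $\bm e$ be a unit vector and $g(\x)=\phi(\bm e^\top\x+b)$. Since $\bar g''(b)=\E[(Z^2-1)\phi(Z+b)]$, we have
\begin{equation}\label{eq:stein}
\E[g(\x_j)\x_j\x_j^\top]=\bar g(b)\Id+\bar g''(b)\bm e\bm e^\top .
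\end{equation}
Use $g$ in one more channel. Send its gate at the last delimiter to $1$ and its gates at the other delimiters to $0$. Its output tends to
\[
U=g(\x)\sum_{i\in I_K}\x^\top\x_iy_i\prod_{j=i+1}^Ng(\x_j).
\]
For $i\in I_K$ we have $\E[T\,\x^\top\x_iy_i\mid\x]=\|\x\|^2\big(r_K-\omega_K^\star(n+d+1+\sigma^2)\big)=0$. Now insert the factor $\prod_{j>i}g(\x_j)$ in this expectation. The feature $\x_j$ enters $T$ only through the term $-\omega^\star_K\x^\top\x_jy_j$. So by \eqref{eq:stein},
\[
\E\Big[T\,\x^\top\x_iy_i\prod_{j=i+1}^Ng(\x_j)\,\Big|\,\x\Big]=-\omega_K^\star\,(N-i)\,\bar g(b)^{N-i-1}\,\bar g''(b)\,(\bm e^\top\x)^2 .
\]
These terms have a common sign, and $\E[g(\x)(\bm e^\top\x)^2]>0$. As $n\ge2$ and $r_K\ne0$, we get $\E[TU]\ne0$. Therefore $\Ec(f^\star+hU)<\Ec^\star_\wpgd$ for a suitable $h$. The strict inequality persists for large finite biases.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:any}}\label{app:any}

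\begin{proof}
Fix $\x$. Put $c_l=t_l/(\nu_l^2+2t_l^2)$ and $\psi_l=1-c_lt_l\in[2/3,1]$. The pair $(t_l,\psi_l)$ has the law of $(b_1,\psi)$ in \eqref{eq:F}. By \eqref{eq:mom}, for $i\in I_l$ and real numbers $D,w$,
\begin{equation}\label{eq:step}
\E[(D-w\xi_i)^2\mid\B]=\psi_lD^2+(\nu_l^2+2t_l^2)(w-c_lD)^2 .
\end{equation}

\paragraph*{Proof of T1.} For $i\in I_l$, let
\[
D^{(i)}=D_{l+1}+r_l\,\xh^\top\bt_l-\sum_{j\in I_l,\ j>i}w_j\xi_j .
\]
Both $D^{(i)}$ and $w_i$ are functions of $\B$ and the examples after $i$. Given $\B$, the payoff $\xi_i$ is independent of those examples. Applying \eqref{eq:step} to each $i\in I_l$ gives
\[
\E D_l^2\ge\E\big[(D_{l+1}+r_l\,\xh^\top\bt_l)^2\,\psi_l^n\big].
\]
The variable $D_{l+1}$ is independent of $\bt_l$, and $\psi_l$ is an even function of $\bt_l$. So the right side equals $C_n\E D_{l+1}^2+r_l^2\,\E[(\xh^\top\bt_l)^2\psi_l^n]$.

In an orthonormal basis that starts with $\q$, the matrix $\E[\bt_l\bt_l^\top\psi_l^n]$ is $\operatorname{diag}(A_n,A_n',\dots,A_n')$, where $A_n'=\E[b_2^2\psi^n]$. Let $\tilde\psi$ be $\psi$ with $b_1$ and $b_2$ exchanged. For fixed $\|\bb\|$, the function $\psi$ decreases in $b_1^2$. Hence
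\[
2(A_n'-A_n)=\E[(b_2^2-b_1^2)(\psi^n-\tilde\psi^n)]\ge0 .
\]
We conclude that
\begin{equation}\label{eq:rec}
\E D_l^2\ \ge\ C_n\,\E D_{l+1}^2+r_l^2A_n .
\end{equation}
Iterating gives $R(\x)\ge F(n)/d$, and \eqref{eq:R} proves the claim.

\paragraph*{Proof of T2.} Let $\Pb=\Id$, so that $\q=\xh$ and $w_i=\omega_i$. Give weight $0$ to the last $d$ examples of each block. Almost surely they determine the task of that block. For every other $i\in I_l$, set $w_i=c_lD^{(i)}$, working backwards. This is a function of $\x$ and the examples after $i$, because those examples determine $\bt_l,\dots,\bt_K$.

The last term of \eqref{eq:step} vanishes at each of these $n-d$ steps. Hence $\E D_l^2=C_{n-d}\E D_{l+1}^2+r_l^2A_{n-d}$, and the excess risk is $F(n-d)$. Each $w_i\xi_i$ is a difference of two residuals whose second moments are bounded uniformly in $\x$. So the weights are admissible, and Lemma~\ref{lem:real}(b) applies.

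\paragraph*{Proof of T3.} Let $\Pb=\Id$ and $n>d$. Fix distinct $\tau_0,\dots,\tau_d\in[1/2,1]$. By Lagrange interpolation there are $a_0,\dots,a_d$ with $\sum_sa_sp(\tau_s)=p(0)$ for every polynomial $p$ of degree at most $d$. For $i\in I_l$, set
\[
w_i=r_lt_lc_l\sum_{s=0}^da_s\tau_s\prod_{j\in I_l,\ j>i}(1-\tau_sc_l\xi_j).
\]
If fewer than $d$ examples follow $i$ in its block, then $w_i=0$ by the choice of the $a_s$. Otherwise those examples determine $\bt_l$. In both cases $w_i$ is a function of $\x$ and the set $\{\z_j:j\in I_l,\ j>i\}$.

This set can be recovered from the unordered set $\{\z_{i+1},\dots,\z_N\}$. Indeed, take $d+1$ examples that are not all in one block. Almost surely their features satisfy one linear relation $\sum_j\lambda_j\x_j=0$, up to scale, and every $\lambda_j$ is nonzero. Given the features, $\sum_j\lambda_jy_j$ is a nondegenerate Gaussian. So these $d+1$ tokens are almost surely linearly independent. It follows that among $\z_{i+1},\dots,\z_N$, the only sets of $n$ tokens that lie in a hyperplane through the origin are the blocks after $I_l$. Removing them leaves the required set. Thus $w_i$ agrees almost surely with a symmetric function of $\z_{i+1},\dots,\z_N$.

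By telescoping and $\sum_sa_s=1$,
\[
r_lt_l-Y_l=r_lt_l\sum_{s=0}^da_s\prod_{i\in I_l}(1-\tau_sc_l\xi_i).
\]
For $\tau\in[1/2,1]$ we have
\[
\E[(1-\tau c_l\xi_i)^2\mid\B]=1-(2\tau-\tau^2)(1-\psi_l)\le1-\tfrac34(1-\psi_l)\le\psi_l^{1/2},
\]
where the last step uses $\psi_l\ge2/3$. Together with $\E[(c_l\xi_i)^2\mid\B]\le1$, this shows that the weights are admissible. It also gives $\|r_lt_l-Y_l\|_2\le|r_l|\,A_{n/2}^{1/2}\sum_s|a_s|$. Finally, $A_{n/2}=O(n^{-3/2})$ by \eqref{eq:laplace} below, and Lemma~\ref{lem:real}(c) applies.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}

\begin{proof}
Let $\sigma=0$ and $\gamma_d=\Gamma(d/2)/\Gamma((d-1)/2)$. The variable $u=b_1/\|\bb\|$ is independent of $\|\bb\|$, and it has density $\gamma_d\pi^{-1/2}(1-u^2)^{(d-3)/2}$ on $(-1,1)$. We have $\psi=(1+u^2)/(1+2u^2)$. This equals $1-u^2+O(u^4)$ and is at most $e^{-u^2/3}$. Laplace's method gives
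\begin{equation}\label{eq:laplace}
C_n\sim\gamma_d\,n^{-1/2},\qquad A_n=d\,\E[u^2\psi^n]\sim\tfrac12\,d\,\gamma_d\,n^{-3/2}.
\end{equation}
So the term $l=j$ dominates in \eqref{eq:F} and $F(n-d)\sim F(n)$. The first claim follows from \textbf{T2} and \eqref{eq:fixed}.

If $\sigma$ is fixed, $d\to\infty$ and $n/d\to\alpha$, then $\psi^n\to e^{-\alpha b_1^2}$ in probability. Dominated convergence gives
\begin{equation}\label{eq:prop}
C_n\to(1+2\alpha)^{-1/2},\qquad A_n\to(1+2\alpha)^{-3/2},
\end{equation}
which proves the second claim.
\end{proof}

\section{Data-dependent gates of polynomial width}

Let $H_j$ be the orthonormal Hermite polynomials. For a multi-index $\mu$, write $H_\mu(\bm t)=\prod_bH_{\mu_b}(t_b)$ and $|\mu|=\sum_b\mu_b$. We use two standard facts about a standard Gaussian vector $\bm\gamma\in\R^D$ \citep[Chapters~3--5]{janson}.
\begin{enumerate}[label=\textbf{G\arabic*.},itemsep=0pt]
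\item \emph{Wick products.} There is a linear map $(\R^D)^{\otimes s}\to L^2$ of norm at most $\sqrt{s!}$ with the following property. For all orthonormal $\vb_1,\vb_2,\dots$ and $|\mu|=s$, it sends $\bigotimes_b\vb_b^{\otimes\mu_b}$ to $\prod_b\sqrt{\mu_b!}\,H_{\mu_b}(\vb_b^\top\bm\gamma)$.
\item \emph{Hypercontractivity.} A polynomial $Q$ of degree at most $s$ in $\bm\gamma$ satisfies $\|Q\|_p\le(p-1)^{s/2}\|Q\|_2$ for $p\ge2$.
\end{enumerate}

We first prove three lemmas. For $l\in[K]$, define polynomials on $\R^l$ by
\[
\Phi_l=\sum_{|\mu|\le2k}H_\mu(0)\,H_\mu,\qquad \Xi_l=\sum_{|\mu|\le2k+1}\partial_lH_\mu(0)\,H_\mu .
\]
Say that a polynomial has \emph{pure degree} $s$ if it is a linear combination of the $H_\mu$ with $|\mu|=s$.

\begin{lemma}\label{lem:herm}
Let $\bm t\sim\Nc(0,\Id_l)$ and $b\le l$.
\begin{enumerate}[label=\textnormal{(\alph*)},itemsep=0pt]
\item $\Phi_l$ is even in each variable. $\Xi_l$ is odd in $t_l$ and even in the other variables.
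\item $\E\Phi_l=1$, \ $\E[t_b\Xi_l]=\delta_{bl}$, \ $\E\Phi_l^2=\Phi_l(0)=\Lambda_l$, \ and \ $\E\Xi_l^2=\Lambda_l'$.
\item $t_b\Phi_l$ has pure degree $2k+1$, and $t_b\Xi_l-\delta_{bl}\Phi_l$ has pure degree $2k+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $H_j(0)=0$ for odd $j$ and $H_j'(0)=0$ for even $j$. This gives (a). It also shows that both sums are unchanged when their range is extended by one degree. Hence, for polynomials $p$,
\[
\E[\Phi_l\,p]=p(0)\quad\text{if }\deg p\le2k+1,\qquad \E[\Xi_l\,p]=\partial_lp(0)\quad\text{if }\deg p\le2k+2 .
\]
So $t_b\Phi_l$ is orthogonal to all polynomials of degree at most $2k$. Since $\partial_l(t_bp)(0)=\delta_{bl}\,p(0)$, the polynomial $t_b\Xi_l-\delta_{bl}\Phi_l$ is orthogonal to all those of degree at most $2k+1$. This proves (c), and it proves (b) except for the values of the two norms.

For these, use $\sum_jH_j(0)^2z^j=(1-z^2)^{-1/2}$. With $H_j'=\sqrt j\,H_{j-1}$ this gives $\sum_jH_j'(0)^2z^j=z(1-z^2)^{-3/2}$. Multiplying over the variables and taking partial sums, $\E\Phi_l^2$ and $\E\Xi_l^2$ are the coefficients of $z^{2k}$ in $(1-z^2)^{-1-l/2}$ and $(1-z^2)^{-2-l/2}$. These are $\Lambda_l$ and $\Lambda_l'$.
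\end{proof}

The next lemma replaces a norm constraint on the weights. Its bound does not depend on the mean $t$ of the payoffs.

\begin{lemma}\label{lem:tilt}
Let $\z_1,\dots,\z_n$ be i.i.d., and let $\xi_i=\xi(\z_i)$ and $\zeta_i=\zeta(\z_i)$ be real. Suppose $\E\xi_i=t$, $\operatorname{Var}\xi_i=v\in(0,\infty)$, $\E\zeta_i=0$ and $\E\zeta_i^2\le1$. Let $w_i$ be a bounded function of $\z_{i+1},\dots,\z_n$. Put $Y=\sum_iw_i\xi_i$ and $W=\sum_iw_i$. Then
\[
\max\Big\{|\E W|,\ \Big|\E\Big[W\,n^{-1/2}\sum_i\zeta_i\Big]\Big|\Big\}\le e^{9/2}\sqrt{n/v}\;\|Y\|_2 .
\]
\end{lemma}

\begin{proof}
Let $\eta_i=(\xi_i-t)/\sqrt v$ and $\varrho=\E[\eta_i\zeta_i]$. For $a,b\in\mathbb C$, define
\[
L=\prod_{i=1}^n\Big(1+\frac{a\eta_i+b\zeta_i}{\sqrt n}\Big),\qquad Q(a,b)=\E[WL].
\]
Then $Q$ is a polynomial, and $\E|L|^2\le\exp((|a|+|b|)^2)$ by independence. Since $w_i$ does not depend on $\z_i$, integrating out $\z_i$ gives $\E[w_i\xi_iL]=\big(t+\sqrt{v/n}\,(a+\varrho b)\big)\E[w_iL]$. Sum over $i$ and apply Cauchy--Schwarz. For $|b|=1$ and $|a|\le2$ we obtain
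\[
|a+a_0|\,|Q(a,b)|\le M:=e^{9/2}\sqrt{n/v}\;\|Y\|_2,\qquad\text{where } a_0=\varrho b+t\sqrt{n/v}.
\]
If $|a_0|\ge1$, taking $a=0$ gives $|Q(0,b)|\le M$. If $|a_0|<1$, then $|a+a_0|\ge1$ on the circle $|a|=2$, and the maximum modulus principle gives the same bound. So $|Q(0,b)|\le M$ whenever $|b|=1$. The two quantities in the statement are the moduli of the constant and linear coefficients of $Q(0,\cdot)$. Cauchy's estimate bounds both by $M$.
\end{proof}

\begin{lemma}\label{lem:dim}
Let $\x\sim\Nc(0,\Id_d)$, and let $\mathcal M$ be a linear map on $(\R^d)^{\otimes s}$ of rank at most $m$ and norm at most $1$. Then $\E\|\mathcal M\x^{\otimes s}\|^2\le2\,s!\,m+O_s(d^{s-1})$.
\end{lemma}

\begin{proof}
Write $\x^{\otimes s}=X'+X''$, where $X'$ keeps the entries whose $s$ indices are distinct. The tensor $X''$ has $O_s(d^{s-1})$ nonzero entries, each with second moment $O_s(1)$. Distinct multilinear monomials are orthonormal, and each appears $s!$ times in $X'$. So $\E\langle X',u\rangle^2\le s!\,\|u\|^2$ for every tensor $u$. Hence $\E\|\mathcal MX'\|^2\le s!\,\|\mathcal M\|_F^2\le s!\,m$.
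\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Take any sequence of GLA predictors of width $m=o(d^s)$, with $s=2k+2$, that satisfy Assumption~\ref{ass:P}. By rescaling the head we may assume $\|\Pb\|=1$. Let $\kappa\le1$ be the claimed lower bound. In Steps 1--3, fix $\x$ with $\Pb^\top\x\neq0$ and $R(\x)\le1$. All $O(1)$ and $o(1)$ terms are uniform in $\x$ and in the predictor.

\paragraph*{Step 1: The averaged weights are bounded.} By \eqref{eq:rec} and \eqref{eq:prop}, $\E D_l^2\le C_n^{-K}R(\x)=O(1)$ for every $l$. Since $Y_b=r_b\xh^\top\bt_b-D_b+D_{b+1}$, we get $\|Y_b\|_2=O(1)$. For $b\le l$, define
\begin{gather*}
W_b=\sum_{i\in I_b}w_i,\qquad \ub_l=\frac1{\nu_l\sqrt n}\sum_{i\in I_l}(\x_iy_i-\bt_l),\\
p_b=\frac{\nu_b}{\sqrt d}\,\E[W_b\mid\B],\qquad \ab_{bl}=\frac{\nu_b}{\sqrt d}\,\E[W_b\ub_l\mid\B].
\end{gather*}
Given $\B$, the vector $\ub_l$ is centered and has covariance at most $2\Id$.

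Condition on $\B$ and on the blocks after $I_b$. Apply Lemma~\ref{lem:tilt} to block $b$, with $\zeta_i=\vb^\top(\x_iy_i-\bt_b)/(\sqrt2\,\nu_b)$ for a unit vector $\vb$. By \eqref{eq:mom}, the variance in that lemma is at least $\nu_b^2$. Now average over the later blocks. The first bound of the lemma controls $p_b$, and the second controls $\vb^\top\ab_{bb}$. For $l>b$ the vector $\ub_l$ is fixed by the conditioning, so the first bound and Cauchy--Schwarz control $\vb^\top\ab_{bl}$. As $\vb$ is arbitrary,
\[
\max\{|p_b|,\|\ab_{bl}\|\}\le\sqrt2\,e^{9/2}\sqrt{n/d}\;\E[Y_b^2\mid\B]^{1/2}.
\]
Therefore
\begin{equation}\label{eq:bounded}
\|p_b\|_2=O(1),\qquad \|\ab_{bl}\|_2=O(1).
\end{equation}

\paragraph*{Step 2: The test variables.} Write $\xh=\rho\q+\q'$ with $\q'\perp\q$, and let $t_l'=\q'^\top\bt_l$. The variables $t_1,\dots,t_K,t_1',\dots,t_K'$ are independent centered Gaussians, with $\E t_l^2=1$ and $\E t_l'^2=1-\rho^2$. We have $D_1=\theta-Y$, where $\theta=\sum_lr_l(\rho t_l+t_l')$ and $Y=\sum_bY_b$. Evaluate $\Phi_l$ and $\Xi_l$ at $(t_1,\dots,t_l)$, and set
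\[
T_l=\rho\,\Xi_l+\Phi_l\,t_l'-\rho\sqrt\alpha\;\Phi_l\,\q^\top\ub_l .
\]

Changing the signs of $\bt_l$ and of the noises in block $l$ preserves the joint law. By Lemma~\ref{lem:herm}(a), it negates $T_l$ and leaves the other $T_{l'}$ unchanged. So the $T_l$ are orthogonal. We also have $\E[(\q^\top\ub_l)^2\mid\B]=1+t_l^2/\nu_l^2$. The moments of the chi-squared distribution show that $\sqrt d/\nu_l\to1$ and $t_l^2/\nu_l^2\to0$ in $L^4$. With Lemma~\ref{lem:herm}(b) and $\Lambda_l\le\Lambda_l'$, this gives
\begin{equation}\label{eq:test}
\E[T_l\theta]=r_l,\qquad
\E T_l^2=\rho^2(\Lambda_l'+\alpha\Lambda_l)+(1-\rho^2)\Lambda_l+o(1)\le\alpha\Lambda_l+\Lambda_l'+o(1).
\end{equation}

Next we compute $\E[T_lY]$. Let $i\in I_b$ and $j\in I_l$. Since $w_i$ does not depend on $\z_i$, equation \eqref{eq:mom} gives
\[
\E[w_i\xi_i(\xi_j-t_l)\mid\B]=t_b\,\E[w_i(\xi_j-t_l)\mid\B]+\delta_{ij}(\nu_l^2+t_l^2)\,\E[w_i\mid\B].
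\]
The first term on the right vanishes when $j\le i$. Likewise $\E[w_i\xi_i\mid\B]=t_b\E[w_i\mid\B]$. Summing over $i$ and $j$,
\begin{align*}
\E[Y\mid\B]&=\sum_{b=1}^K\frac{\sqrt d}{\nu_b}\,t_b\,p_b,\\
\E[Y\q^\top\ub_l\mid\B]&=\sqrt{\frac dn}\Big(1+\frac{t_l^2}{\nu_l^2}\Big)p_l+\sum_{b\le l}\frac{\sqrt d}{\nu_b}\,t_b\,\q^\top\ab_{bl}.
\end{align*}
In the first sum, the terms with $b>l$ depend only on $\bt_{l+1},\dots,\bt_K$. They are independent of the centered variable $\rho\Xi_l+\Phi_lt_l'$, so they do not contribute to $\E[T_lY]$. In the other terms we replace $\sqrt d/\nu_b$ by $1$, and $\sqrt{d/n}\,(1+t_l^2/\nu_l^2)$ by $\alpha^{-1/2}$. By \eqref{eq:bounded} and H\"older's inequality with exponents $(2,4,4)$, this costs $o(1)$. Thus
\begin{equation}\label{eq:corr}
\E[T_lY]=\sum_{b\le l}\E\Big[\rho\,p_b\,(t_b\Xi_l-\delta_{bl}\Phi_l)+p_b\,(t_b\Phi_l)\,t_l'-\rho\sqrt\alpha\,(t_b\Phi_l)\,\q^\top\ab_{bl}\Big]+o(1).
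\end{equation}

\paragraph*{Step 3: Using the width.} By Lemma~\ref{lem:herm}(c), the sum in \eqref{eq:corr} is a combination, with bounded coefficients, of a fixed number of terms of three kinds:
\[
\E[p_bH_\mu]\ \ (|\mu|=s),\qquad \E[p_bH_\mu t_l']\ \ (|\mu|=s-1),\qquad \E[\ab_{bl}^\top\q\,H_\mu]\ \ (|\mu|=s-1).
\]
Apply \textbf{G1} to $\B\in\R^{Kd}$, embedding each tensor factor $\R^d$ into the coordinates of the task to which it refers. For the third kind, use \textbf{G1} in order $s-1$ and tensor with the identity on $\R^d$. Each term then has the form
\[
\big\langle V(\x),\ J(\q^{\otimes(s-1)}\otimes\vb)\big\rangle,\qquad \vb\in\{\q,\q'\}.
\]
Here $V(\x)$ is $p_b$ or $\ab_{bl}$, viewed in the Hilbert space of square-integrable scalar or vector functions of $\B$. The linear map $J$ from $(\R^d)^{\otimes s}$ to that space has norm at most $\sqrt{s!}$ and does not depend on $\x$.

By \eqref{eq:weights}, $W_b$ is a linear combination of the $m$ variables $\sum_{i\in I_b}\prod_{j=i+1}^Ng_{c,j}(\z_j)$, and only the coefficients depend on $\x$. The variables $\nu_b$ and $\ub_l$ do not involve $\x$ either. Hence $J^*V(\x)$ lies in a subspace of $(\R^d)^{\otimes s}$ that has dimension at most $m$ and does not depend on $\x$. Let $\Pi$ be the orthogonal projection onto it. By \eqref{eq:bounded} and $\q'=\xh-\rho\q$, the absolute value of the term is at most $O(1)$ times
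\begin{equation}\label{eq:eps}
\|\Pi\,\q^{\otimes s}\|+\|\Pi(\q^{\otimes(s-1)}\otimes\xh)\| .
\end{equation}
Let $\epsilon(\x)$ be the sum of \eqref{eq:eps} over all the terms and all $l$. Then $|\E[T_lY]|\le O(1)\,\epsilon(\x)+o(1)$. Bessel's inequality and \eqref{eq:test} give
\begin{equation}\label{eq:final}
R(\x)\ \ge\ \sum_{l=1}^K\frac{(r_l-\E[T_lY])^2}{\E T_l^2}\ \ge\ \kappa-O(1)\,\epsilon(\x)-o(1).
\end{equation}

\paragraph*{Step 4: Averaging over the query.} Since $\kappa\le1$, the final bound in \eqref{eq:final} also holds when $R(\x)>1$. So it holds for almost every $\x$. Apply Lemma~\ref{lem:dim} to the maps $\Pi\circ(\Pb^\top)^{\otimes s}$ and $\Pi\circ((\Pb^\top)^{\otimes(s-1)}\otimes\Id)$. It gives
\[
\E\|\Pi(\Pb^\top\x)^{\otimes s}\|^2+\E\|\Pi((\Pb^\top\x)^{\otimes(s-1)}\otimes\x)\|^2=O(m+d^{s-1})=o(d^s).
\]
The variable $\|\Pb^\top\x\|^2$ has mean $\|\Pb\|_F^2\ge c_0d$ and variance at most $2\|\Pb\|_F^2$. So it exceeds $c_0d/2$ with probability tending to one. Also $\|\x\|^2/d\to1$ in probability. Therefore $\epsilon(\x)\to0$ in probability. For every $\delta>0$ it follows that $\|\x\|^2R(\x)/d\ge\kappa-\delta$ with probability tending to one. Since $R\ge0$, equation \eqref{eq:R} gives $\liminf\Ec(f)/d\ge\kappa$.
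\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Take $\Pb=\Id$, so that $\q=\xh$. We assume that $d$ is large, and implied constants depend only on $k$ and $K$.

\paragraph*{Step 1: The predictor.} Split each block $I_l$ into consecutive groups $G_{l,1},\dots,G_{l,2k+1},M_l$, in this order. Each $G_{l,a}$ has size $n_0=\lceil\sqrt{nd}\,\rceil$. For $\alpha\ge C$ the last group has size $n_1=n(1-O(\alpha^{-1/2}))\ge n/2$. For a group $G$, let $\hat\bt_G=|G|^{-1}\sum_{i\in G}\x_iy_i$. Define
\[
\bm E_l=\frac1{n_1}\sum_{i\in M_l}(\x_i\x_i^\top-\Id),\qquad \Delta_l=\xh^\top\bm E_l\bt_l,\qquad \hat\Delta_l=\xh^\top\bm E_l\hat\bt_{G_{l,2k+1}} .
\]
Let $\pi_l=\Phi_l/\Lambda_l$, evaluated at $(t_1,\dots,t_l)$. By Lemma~\ref{lem:herm}(b), its constant term is $1$ and $\E\pi_l^2=1/\Lambda_l$. Write each nonconstant monomial of $\pi_l$ as $t_{b_1}\cdots t_{b_j}$, with $b_1\le\dots\le b_j\le l$ and $j\le2k$. Replace it by $\prod_{a=1}^j\xh^\top\hat\bt_{G_{b_a,a}}$, and call the result $\hat\pi_l$. Our predictor is
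\[
f=\sum_{l=1}^Kr_l\Big(\x^\top\hat\bt_{M_l}+\|\x\|\,(\hat\pi_l-1)\,\hat\Delta_l\Big).
\]

\paragraph*{Step 2: Counting channels.} The terms $\x^\top\hat\bt_{M_l}$ need $2K$ channels by Lemma~\ref{lem:real}(a). Each monomial of $\hat\pi_l-1$ contributes a constant multiple of
\[
\sum_{i\in G_{b_1,1}}\omega\,\x^\top\x_iy_i,\qquad\text{where}\quad
\omega=\frac1{n_0}\Big(\prod_{a=2}^j\xh^\top\hat\bt_{G_{b_a,a}}\Big)\,\xh^\top\bm E_l\hat\bt_{G_{l,2k+1}} .
\]
The $j+1$ groups that appear in $\omega$ are disjoint, and they all come after $G_{b_1,1}$. Expanding in coordinates writes $\omega$ as a sum of $d^{j+1}\le d^{2k+1}$ products
\[
\chi(\x)\prod_G\sum_{i\in G}\ell_G(\z_i),
\]
where $G$ runs over these groups, $\chi$ is bounded, and each $\ell_G$ is a polynomial.

By dominated convergence, truncating the $\ell_G$ at a high level changes $f$ arbitrarily little in $L^2$. For bounded $\ell_G$ we have, uniformly,
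\[
\sum_{i\in G}\ell_G(\z_i)=\lim_{\delta\to0}\frac1\delta\Big(\prod_{i\in G}(1+\delta\ell_G(\z_i))-1\Big),
\]
and the factors $1+\delta\ell_G$ are nonnegative for small $\delta$. Substitute this for every group, and split $\chi$ into its positive and negative parts. Each product becomes a combination of at most $2^{2k+2}$ weights of the form in Lemma~\ref{lem:real}(a). So $f$ is an $L^2$ limit of GLA predictors of width at most $Cd^{2k+1}$, and $\Ec^\star_m\le\Ec(f)$.

\paragraph*{Step 3: The risk.} Fix $\x$, and let $\bar\varepsilon_l=n_1^{-1}\sum_{i\in M_l}\xh^\top\x_i\,\varepsilon_i$. Then $\xh^\top\hat\bt_{M_l}=t_l+\Delta_l+\bar\varepsilon_l$, and so
\begin{equation}\label{eq:err}
\frac f{\|\x\|}-\sum_lr_lt_l=\sum_lr_l\pi_l\Delta_l+\sum_lr_l\Big[(\hat\pi_l-\pi_l)\hat\Delta_l+(\pi_l-1)(\hat\Delta_l-\Delta_l)+\bar\varepsilon_l\Big].
\end{equation}
The matrices $\bm E_l$ are centered. They are independent of each other, of $\B$, and of the groups $G_{b,a}$. For a fixed vector $\vb$,
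\begin{equation}\label{eq:E}
\E(\xh^\top\bm E_l\vb)^2=\big(\|\vb\|^2+(\xh^\top\vb)^2\big)/n_1 .
\end{equation}
The variable $\|\bt_l\|^2-t_l^2$ has mean $d-1$ and is independent of $\pi_l$. Hence the first sum on the right of \eqref{eq:err} has second moment
\[
\frac1{n_1}\sum_lr_l^2\,\E\big[\pi_l^2(\|\bt_l\|^2+t_l^2)\big]=\frac{d+O(1)}{n_1}\sum_l\frac{r_l^2}{\Lambda_l}
=\frac1\alpha\sum_l\frac{r_l^2}{\Lambda_l}+O(\alpha^{-3/2})+o(1).
\]

It remains to bound the second sum. For a group $G\subset I_b$ of size $n_0$, the covariance formula in Appendix~\ref{app:cond} gives
\[
\E(\xh^\top\hat\bt_G-t_b)^2=O(d/n_0)=O(\alpha^{-1/2}),\qquad \E\|\hat\bt_G-\bt_b\|^2=O(d^2/n_0).
\]
With \eqref{eq:E}, this yields $\|\hat\Delta_l-\Delta_l\|_2=O(\alpha^{-3/4})$ and $\|\hat\Delta_l\|_2=O(\alpha^{-1/2})$. For fixed $\x$, all these scalar variables are Gaussian polynomials of bounded degree. By \textbf{G2}, the same orders hold in every fixed $L^p$. Replacing the factors of each monomial one at a time and using H\"older's inequality gives $\|\hat\pi_l-\pi_l\|_4=O(\alpha^{-1/4})$. Finally, $\|\bar\varepsilon_l\|_2=\sigma/\sqrt{n_1}=o(1)$.

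So the second sum in \eqref{eq:err} has $L^2$ norm $O(\alpha^{-3/4})+o(1)$. Uniformly in $\x$, we conclude that
\[
R(\x)\le\frac1\alpha\sum_l\frac{r_l^2}{\Lambda_l}+O(\alpha^{-5/4})+o(1),
\]
and the theorem follows from \eqref{eq:R}.
\end{proof}

\end{document}
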